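# Accumulation of error by edge removals under re-triangulation of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When edges are removed one after another from a single triangulation of a Bayesian network, the sum $I$ of their conditional mutual informations bounds the absolute error by $\sqrt{I/2}$. We ask what is left of this guarantee if the network may be triangulated afresh between removals. The Kullback-Leibler divergence is then no longer additive. Nevertheless, the error is at most $K\sqrt I$, where $K$ depends neither on the probabilities nor on the number of removals. The best such $K$ is doubly exponential in the number of parameters of the belief tables used. For $n$ binary variables it is doubly exponential in a power of $n$ if the clique size is bounded by a constant $w\ge8$, and triply exponential in $n$ if the clique size is unrestricted.

**Key words.** Bayesian network, junction tree, edge removal, triangulation, conditional mutual information, information projection, error bound.

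## 1 Introduction

Kjærulff (1993, 1994) simplifies a Bayesian network by removing weak edges from a triangulated graph. The loss caused by a removal is a conditional mutual information, computed within one clique. The losses of successive removals add up to the divergence between the original and the final distribution. If their sum is $I$, no probability therefore changes by more than $\sqrt{I/2}$.

The proof of additivity assumes that each graph is the previous one less an edge. However, Kjærulff also observes that the outcome of a removal depends on the triangulation, and that a removal may call for a new triangulation. Junction trees are likewise enlarged and thinned in turn in filtering (Paskin 2003). This raises a question which seems not to have been considered. *Does a small total loss still guarantee a small error when the triangulation changes between removals?* For $k$ removals the triangle inequality gives the bound $\sqrt{kI/2}$, but $k$ is now unlimited.

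We show that the answer is yes (Theorem 1), and we determine the order of growth of the constant (Theorem 2 and Corollary 1). It is very large. With $n$ binary variables and cliques of at most eight variables, a probability can change by $1/4$ at a total loss of $2^{-2^{n/4-O(1)}}$.

Earlier error bounds concern other situations. Those of van Engelen (1997) and Choi, Chan & Darwiche (2005) apply to deletions from a fixed network. Boyen & Koller (1998) treat repeated approximation, but rely on a mixing transition between the steps. Rudas (1998) and Nyman, Pensar, Koski & Corander (2014) enforce independences cyclically to fit a model. Their additive identity involves the divergence to a distribution having all the independences at once, and it does not bound the error of a finite series by its loss.

The closest results are Euclidean. For products of orthogonal projections onto finitely many subspaces of a finite-dimensional space, Kirchheim, Kopecká & Müller (2009, 2011) bound the displacement in terms of the sum of the squared steps. Their theorems do not apply here, since edge removals are non-linear and the associated metric degenerates as probabilities approach zero. We borrow their idea of an auxiliary function whose gradient lies in prescribed subspaces. We construct it as an envelope of affine functions with slopes close to logarithms, a device used by OpenAI (2026) to prove persistence in reaction networks.

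For the lower bound we turn a vector through a fan of directions, each simulated by alternating projections, as in Paszkiewicz (2012) and Kopecká & Paszkiewicz (2017). That repeated averaging can be almost reversible on large probability spaces is known from Komisarski (2017) and Fritz & Rivera (2025). Our construction obtains doubly exponentially many directions from a small table, using edge removals alone.

Section 2 fixes the terminology. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists some questions that remain.

## 2 Terminology

### 2.1 Triangulated graphs and projections

Let $V$ be a finite set of variables with finite state spaces. A joint configuration is called a *cell*, and $N$ is the number of cells. Functions of the cell are treated as vectors. For probability functions $p$ and $q$ we write

$$f(p)=\sum p\log p,\qquad D(p,q)=\sum p\log\frac pq,\qquad \|p-q\|=\tfrac12\sum|p-q|.$$

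Thus $\|p-q\|$ is the largest error in the probability of an event. Logarithms are natural unless a base is shown.

For a triangulated graph $\mathcal H$ on $V$, with cliques $C$ and junction tree separators $S$, put

$$\pi_{\mathcal H}\,p=\frac{\prod_C p_C}{\prod_S p_S}\qquad(0/0=0).$$

We say that $p$ *factorizes* according to $\mathcal H$ if $\pi_{\mathcal H}p=p$. The probability functions $p$ and $\pi_{\mathcal H}p$ have the same clique marginals (Lauritzen 1996), and hence

$$D(p,\pi_{\mathcal H}p)=f(p)-f(\pi_{\mathcal H}p).\tag{1}$$

The map $\pi_{\mathcal H}$ is continuous. At a cell where some $p_C$ vanishes, this follows from $\pi_{\mathcal H}p\le p_C$.

Let $L_{\mathcal H}$ be the linear space spanned by the indicator functions of clique configurations. A *second difference* of a function $\nu$ in two variables is a sum $\nu(x_{00})-\nu(x_{01})-\nu(x_{10})+\nu(x_{11})$, where each of the two variables runs through two states and the others are held fixed. By the Hammersley-Clifford theorem applied to $e^\nu$, we have $\nu\in L_{\mathcal H}$ if and only if all second differences in non-adjacent variables vanish.

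### 2.2 Series of edge removals

An edge $e=\{\alpha,\beta\}$ of a triangulated graph $\mathcal G$ is *removable* if $\mathcal G-e$ is triangulated. Equivalently, $e$ lies in only one clique $C$. If $p$ factorizes according to $\mathcal G$, the removal replaces $p$ by $q=\pi_{\mathcal G-e}\,p$, and $D(p,q)$ is the conditional mutual information of $\alpha$ and $\beta$ given $C\setminus e$ (Kjærulff 1993, Theorems 2 and 11).

**Definition 1 (Series)** A *series* consists of probability functions $p_0,\dots,p_k$ and triangulated graphs $\mathcal G_1,\dots,\mathcal G_k$ such that $p_{i-1}$ factorizes according to $\mathcal G_i$, and $p_i$ is obtained from $p_{i-1}$ by removing a removable edge $e_i$ of $\mathcal G_i$. Its *error* is $\|p_0-p_k\|$, its *loss* is

$$I=\sum_{i=1}^kD(p_{i-1},p_i)=f(p_0)-f(p_k),$$

and its *dimension* $d$ is the dimension of $L=L_{\mathcal G_1}+\dots+L_{\mathcal G_k}$. □

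The dimension is at most $N$, and at most the total size of the tables of the distinct cliques that occur. Kjærulff's additivity theorem concerns the case $\mathcal G_{i+1}=\mathcal G_i-e_i$.

## 3 Accumulation of error

### 3.1 The divergence is no longer additive

The ratio $D(p_0,p_k)/I$ is unbounded already for two removals and three binary variables $(\alpha,\beta,\gamma)$. Let $t$ be large, put $\rho=e^{-t}$, and let

$$p_0(1,0,0)=\rho,\qquad p_0(0,1,0)=(t-1)\rho,\qquad p_0(0,0,1)=1-t\rho.$$

Remove $\{\alpha,\beta\}$ from the complete graph, insert it again, and remove $\{\alpha,\gamma\}$.

The first removal affects only the slice $\gamma=0$, and the second only the slice $\beta=0$. Bounding each loss by the entropy of $\alpha$ in that slice, weighted by the mass of the slice, gives

$$I\le\rho(1+\log t)+\frac\rho t\,(1+\log t+t).$$

On the other hand, $p_2(1,0,0)\le2\rho^2/t\le\rho^2$. The marginal of $(\beta,\gamma)$ is unchanged, so $p_2\le p_0$ at the other two cells listed. Hence $D(p_0,p_2)\ge\rho t$, and the ratio tends to infinity with $t$. The error must therefore be bounded without passing through the divergence.

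### 3.2 A function that no removal increases

Every removal lowers $f$ or leaves it unchanged. We show that the same holds for $f$ plus any small linear term from $L$, after a correction of second order.

Choose a basis of $L$ consisting of indicator functions, and let $a(x)\in\{0,1\}^d$ be the vector of their values at the cell $x$. Distinct cells have distinct vectors, so $N\le2^d$.

A *frame* is a sequence of cells $x_1,\dots,x_d$ whose vectors $a(x_j)$ are linearly independent. Let $\varphi_j\in L$ equal 1 at $x_j$ and 0 at the other cells of the frame. Then $\nu=\sum_j\nu(x_j)\varphi_j$ for all $\nu\in L$. By Cramer's rule there is a positive integer $\kappa\le d!$ such that every $\kappa\varphi_j(x)$ is an integer of absolute value at most $d!$. With $\Delta=d\cdot d!$ we obtain

$$\max_x|\nu(x)|\le\Delta\max_j|\nu(x_j)|\qquad(\nu\in L).\tag{2}$$

The frame is *greedy* for a non-negative function $u$ if, for each $j$, we have $u(x)\le u(x_j)$ whenever $a(x)$ lies outside the span of $a(x_1),\dots,a(x_{j-1})$. In that case $u(x_1)\ge\dots\ge u(x_d)$, and $\varphi_j$ vanishes wherever $u>u(x_j)$.

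Put $h_d=4\Delta$ and $h_{j-1}=2h_j^2$. A *relation of level* $j$ is a vector $w\in\mathbb Z^d$ with last non-zero entry $w_j$ and with $\sum_l|w_l|\le h_j$. Given a frame, we write $w[\nu]=\sum_lw_l\nu(x_l)$. Finally, let

$$Q=2^{d+3}\Delta,\qquad R=Q^{d+1},\qquad \Lambda=8R\Delta\,h_1\cdots h_d,\qquad A=Q\Lambda,\qquad M=A^{2^d}.$$

Since $2h_j=(8\Delta)^{2^{d-j}}$, we have

$$\log(\Delta M)=O(4^dd^2)=O(5^d).\tag{3}$$

**Lemma 1** *Let $0<\epsilon\le1/M$, and let $s\in L$ satisfy $|s|\le\epsilon$. There is a function $F$, defined on the positive probability functions $y$ with $\log y\in L$, such that*

*(i) $0\le F(y)-f(y)-s\cdot y\le M^2\epsilon^2$, and*

*(ii) $F(\pi_{\mathcal H}y)\le F(y)$ for every triangulated $\mathcal H$ with $L_{\mathcal H}\subseteq L$.*

**Proof:** For $J\subseteq\{1,\dots,d\}$ let

$$\tau(J)=\epsilon A^{\sum_{j\in J}2^{d-j}}.$$

Then $\epsilon\le\tau(J)\le1/A$, and $\tau$ increases with $J$. Moreover,

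$$\tau\big((J\cap[1,i-1])\cup\{i\}\big)\ge A\,\tau(J)\qquad\text{for }i\notin J.\tag{4}$$

A *label* consists of a function $\nu\in L$, a function $u\ge0$, a frame that is greedy for $u$, and a set $J$. For each $j\in J$ we require that $w[\nu]=0$ for some relation $w$ of level $j$.

Put $z=e^{\nu-s}$ and $\delta(b,c)=b\log(b/c)-b+c$. The *value* of the label at $y$ is

$$f(y)+s\cdot y-\sum_x\big[\delta(y(x),z(x))+\delta(u(x),z(x))\big]+\sum_{j\in J}u(x_j)\,\tau(J\cap[1,j])^2.\tag{5}$$

We call the expression in square brackets the *penalty* at $x$, and the last sum the *bonus*. As a function of $y$, the value equals $\nu\cdot y$ plus a constant. Let $F(y)$ be the largest value of a label at $y$.

Put $t=|\log(b/c)|$. Then $\delta(b,c)\le bt^2$ if $t\le1$, and always

$$\delta(b,c)\ge\max(b,c)\int_0^t re^{-r}\,dr\ge\tfrac16\max(b,c)\min(1,t)^2.$$

At each cell let $\mu=\max(y,z,u)$ and $\theta=\max(|\log(y/z)|,|\log(u/z)|)$. Treating the cases $z\ge\mu/e$ and $z<\mu/e$ separately, we find that

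$$\text{the penalty at }x\text{ is at least }\tfrac1{17}\,\mu(x)\min(1,\theta(x))^2.\tag{6}$$

The bonus is at most $A^{-2}\sum u$. Thus the value tends to $-\infty$ if some $z(x)$ tends to zero or some $\mu(x)$ tends to infinity. For each frame and each $J$ the conditions on $(\nu,u)$ are closed, so the maximum is attained. Fix an optimal label at $y$ and write $\tau=\tau(J)$.

*Step 1: $\theta(x)\le R\tau$ for every cell $x$.*

List the cells by decreasing $\mu$. Select a second frame by taking each cell whose vector is independent of those before it. We prove by induction along the list that $\theta(x)\le Q^{j+1}\tau$ if $x$ is preceded by $j$ selected cells.

Let $\xi\in L$ equal $\log(z/y)$ at these $j$ cells and 0 at the other selected cells. Since $\log(z/y)\in L$, the two functions agree at every cell before $x$. By (2) and the induction hypothesis, $|\xi|\le\Delta Q^j\tau\le1$.

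Form a new label as follows. Replace $z$ by $ye^\xi$, and replace $u$ by $y$ at $x$ and at all later cells. Retain the initial part of the label's frame on which $u>\mu(x)$, together with the corresponding part of $J$. These cells precede $x$, so $\nu$ and $u$ are unchanged on them. The new values of $u$ are at most $\mu(x)$, so the retained part extends to a greedy frame.

The penalties before $x$ are unchanged, and each remaining penalty is now at most $2\mu(x)\max|\xi|^2$. The bonus falls by at most $d\mu(x)\tau^2$. Optimality and (6) give

$$\min(1,\theta(x))^2\le17\,(d+2N\Delta^2Q^{2j})\,\tau^2\le(Q^{j+1}\tau)^2<1,$$

which completes the induction.

In particular $y/2\le u\le2y$, so the bonus is at most $2\tau^2\le M^2\epsilon^2$. This proves the upper bound in (i). The label with $z=u=y$ and $J=\emptyset$ proves the lower bound.

*Step 2: if $i\notin J$, then $|w[\nu]|>\Lambda\tau$ for every relation $w$ of level $i$.*

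Suppose not. Replace $\nu$ by $\nu-(w[\nu]/w_i)\varphi_i$ and $J$ by $(J\cap[1,i-1])\cup\{i\}$, keeping $u$ and the frame. The result is again a label.

At every cell where $\nu$ changes, we have $u\le u(x_i)$ and $y\le2u(x_i)$. The new $\theta$ is at most $R\tau+\Delta\Lambda\tau\le2\Delta\Lambda\tau\le1$. Hence the penalties rise by at most $12N\Delta^2\Lambda^2\tau^2u(x_i)$ in total. The discarded bonus is at most $d\tau^2u(x_i)$.

By (4), the new bonus term is at least $A^2\tau^2u(x_i)=64\cdot4^d\Delta^2\Lambda^2\tau^2u(x_i)$. Since $u(x_i)>0$, the value has increased, a contradiction.

*Step 3: every second difference that vanishes for $\log y$ also vanishes for $\nu$.*

Multiplied by $\kappa$, the second difference of $\nu$ has the form $w[\nu]$ with $w\in\mathbb Z^d$ and $\sum|w_l|\le h_d$. By Step 1, $|\nu-\log y|\le R\tau+\epsilon$, and therefore $|w[\nu]|\le8R\Delta\tau$.

Suppose that $w[\nu]\ne0$. Then $w$ is a relation of some level $j$. If $j\in J$, take a relation $w'$ of level $j$ with $w'[\nu]=0$, and replace $w$ by $w'_jw-w_jw'$. This multiplies $w[\nu]$ by a non-zero integer of absolute value at most $h_j$. The new vector is a relation of lower level, because $2h_j^2=h_{j-1}$. Repeating, we reach a relation whose level is not in $J$ and for which $|w[\nu]|\le\Lambda\tau$. This contradicts Step 2.

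To prove (ii), take an optimal label at $q=\pi_{\mathcal H}y$. As $\log q\in L_{\mathcal H}$, Step 3 gives $\nu\in L_{\mathcal H}$. Since $y$ and $q$ have the same clique marginals, $\nu\cdot y=\nu\cdot q$. The label thus has the same value at $y$ as at $q$, and $F(y)\ge F(q)$. □

### 3.3 The error is bounded by the loss

**Theorem 1** *There is an absolute constant $c$ such that every series of dimension $d$ and loss $I$ satisfies*

$$\|p_0-p_k\|\le2^{\,c\,5^d}\sqrt I.$$

**Proof:** Put $\mathcal H_i=\mathcal G_i-e_i$. We prove the inequality, with $I=f(p_0)-f(p_k)$, for every $p_0$ that factorizes according to $\mathcal G_1$ and for $p_i=\pi_{\mathcal H_i}p_{i-1}$. Both sides are continuous in $p_0$, and $p_0$ is a limit of functions $\pi_{\mathcal G_1}y$ with $y>0$. So we may assume that all $p_i$ are positive, and then $\log p_i\in L$. If $I=0$, all $p_i$ coincide by (1), and if $I>1$ there is nothing to prove. Assume $0<I\le1$.

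Consider the polyhedron of all $g\in L$ with $g\ge1$ where $p_k>p_0$, with $g\le-1$ where $p_k<p_0$, and with $g=0$ elsewhere. It contains a multiple of $\log(p_k/p_0)$ and contains no line, so it has a vertex $g$. At a vertex the constraints are tight on some frame. Hence $|g|\le\Delta$ by (2), while $g\cdot(p_k-p_0)\ge2\|p_0-p_k\|$.

Apply Lemma 1 with $\epsilon=\sqrt I/M$ and $s=\epsilon g/\Delta$. This gives

$$f(p_k)+s\cdot p_k\le F(p_k)\le F(p_0)\le f(p_0)+s\cdot p_0+I.$$

Therefore $2\epsilon\|p_0-p_k\|/\Delta\le2I$, that is, $\|p_0-p_k\|\le\Delta M\sqrt I$. The theorem follows from (3). □

## 4 Series with small loss and large error

We first work with a two-way table, and then encode its rows and columns by binary variables.

### 4.1 Many directions make the loss small

A *move* on a finite set $Y$ of cells is a non-zero real vector $v$ with sum zero. For a positive vector $y$, not necessarily normalized, let $T_vy$ minimize $f$ on the line $y+\mathbb Rv$. This is the unique positive point of the line with $v\cdot\log T_vy=0$. The map $T_v$ is continuous, commutes with scaling of $y$, and is unchanged by scaling of $v$. Also $f(y)-f(T_vy)=D(y,T_vy)$.

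Our tables have four rows, numbered modulo 4. A column of *kind* $i$ has cells only in rows $i$ and $i+1$. We identify it with the vector that equals $+1$ at the first of these cells and $-1$ at the second. For columns $c_0,\dots,c_j$ of kind 1, let $Z(j,B)$ be the set of moves

$$\sum_{i=1}^jn_i(c_i-c_0),\qquad n_i\in\mathbb Z,\quad|n_i|\le B.$$

**Lemma 2** *There is a positive probability vector $y$ on the columns $c_0,c_1,c_2$ which, for each integer $B\ge1$, can be taken by moves from $Z(2,B)$ to a vector $y^*$ such that $f(y)-f(y^*)=O(1/B)$ and $\|y-y^*\|\to1/3$ as $B\to\infty$.*

**Proof:** Give each column mass $1/3$, and let $g_i$ be the fraction of the mass of $c_i$ in its first cell. Start from $(g_0,g_1,g_2)=(\frac12,\frac14,\frac34)$. The moves preserve the column masses and $\sum g_i$, so we use $g=(g_1,g_2)$ as coordinates.

Up to a constant, $f=-\frac13\sum H(g_i)$, where $H$ is the binary entropy. Let $\Gamma$ be the compact convex set on which $f$ is at most its initial value. Since $2H(\frac14)>\log2$, no $g_i$ equals 0 or 1 on $\Gamma$. The Hessian of $f$ is therefore bounded and uniformly positive definite there.

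The initial gradient is a positive multiple of $(-1,1)$. Let $(n_1,n_2)$ run through the lattice points on the boundary of $[-B,B]^2$, from $(B,B)$ via $(-B,B)$ to $(-B,-B)$, and apply the corresponding moves. After the $j$th move the gradient is $\lambda_j\omega_j$, where $\omega_j$ is the unit vector in the direction $(-n_2,n_1)$ and $\lambda_j$ is bounded.

Consecutive directions differ by an angle $O(1/B)$. Each move thus starts with directional derivative $O(1/B)$, has length $O(1/B)$, and lowers $f$ by $O(1/B^2)$. The total decrease is $O(1/B)$.

For large $B$ the points consequently stay away from the minimum of $f$, so $|\lambda_j|$ is bounded below. As $\lambda_j-\lambda_{j-1}=O(1/B)$, all $\lambda_j$ are positive. Any limit of the final points therefore lies on the boundary of $\Gamma$ and has outer normal $(1,-1)$. By strict convexity and symmetry, it is $g=(\frac34,\frac14)$. The corresponding vector is at distance $1/3$ from $y$. □

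### 4.2 A light column creates new moves

**Definition 2 (Simulation)** A set $\mathcal R^+$ of moves on $Y^+\supseteq Y$ *simulates* a set $\mathcal R$ of moves on $Y$ if the following holds. Whenever finitely many moves from $\mathcal R$ take a positive vector $y$ to $y^*$, there are positive vectors on $Y^+$, arbitrarily close to $(y,0)$ and $(y^*,0)$, such that finitely many moves from $\mathcal R^+$ take the first to the second. □

Simulation is transitive. Below, a cell is identified with its unit vector.

**Lemma 3** *Let $Y^+$ consist of $Y$ and new cells $o_1,\dots,o_l$, where $l\ge2$ and indices are read modulo $l$. Suppose that each $v\in\mathcal R$ either belongs to $\mathcal R^+$ or is a sum $v_1+\dots+v_l$ of vectors on $Y$ such that every $v_i+o_{i+1}-o_i$ is a multiple of a move in $\mathcal R^+$. Then $\mathcal R^+$ simulates $\mathcal R$.*

**Proof:** It suffices to treat one move, in the following form. Given $y>0$ and a neighbourhood of $(T_vy,0)$, every positive vector within some distance $\eta$ of $(y,0)$ can be brought into that neighbourhood. For a sequence of moves, the neighbourhoods are then chosen backwards.

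For $v\in\mathcal R^+$ the claim is continuity. Otherwise write $T_vy=y+t^*v$. If $t^*=0$, no move is needed. We treat $t^*>0$, the other sign being symmetric. Fix a small $\sigma\in(0,t^*)$ with $y-\sigma v>0$.

Apply the $l$ moves $v_i+o_{i+1}-o_i$ cyclically, and let $t_i$ be the net multiple of the $i$th one added so far. The total mass of the new cells is constant and $O(\eta)$. Hence each step has length $O(\eta)$. Also $t_i-t_{i+1}=O(\eta)$, since this is the change at $o_{i+1}$. The part of the current vector on $Y$ is therefore $y+t_1v+O(\eta)$ at all times.

The function $f$ never increases, and the contribution of the new cells to $f$ tends to zero with $\eta$. Since $f(y-\sigma v)>f(y)$, it follows for small $\eta$ that $t_1$ never reaches $-\sigma$. If $t_1$ ever exceeds $t^*-\sigma$, stop at the first such time. We are then within $O(\sigma+\eta)$ of the target.

Suppose instead that $t_1$ stays in $[-\sigma,t^*-\sigma]$ forever. The part on $Y$ is then bounded away from zero. The decrements of $f$ tend to zero, and by Pinsker's inequality so do the steps. An accumulation point $(\bar y,\bar z)$ thus satisfies the equations of all $l$ moves:

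$$\bar z(o_{i+1})=\bar z(o_i)\exp(-v_i\cdot\log\bar y),\qquad i=1,\dots,l.$$

As $\bar z\ne0$, these imply $v\cdot\log\bar y=0$. But $v\cdot\log(y+tv)$ is negative throughout the compact interval $[-\sigma,t^*-\sigma]$. For small $\eta$ this is a contradiction. □

With $l=2$, the lemma allows us to add a column and then use any combination of two moves in which that column cancels. It also allows us to add a column that is not yet used.

We now introduce one special column, the *hub*, with a cell $o_i$ in each of the four rows. Consider a tree whose vertices are the columns, in which adjacent columns other than the hub have the same kind. We call its edges *links*.

Each link carries an *elementary move*. This is $c-c'$ for a link between two columns of the same kind, and $c+o_{i+1}-o_i$ for a link between the hub and a column $c$ of kind $i$. An elementary move replaces a $2\times2$ subtable by the table of rank one with the same margins.

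**Lemma 4** *For $m\ge2$, the set $Z(2,2^{2^{m-2}})$ is simulated by the elementary moves of each of the following trees:*

*(a) a star with the hub as centre and $2m+5$ leaves;*

*(b) a tree with $4m+6$ links, in which the hub has degree 4 and all other degrees are at most 3.*

**Proof:** We add columns in five stages, applying Lemma 3 to each new column.

1. The set $Z(j+1,B)$ simulates $Z(j,B^2)$. Indeed, a member of $Z(j,B^2)$ can be written $Bv+v'$ with $v,v'\in Z(j,B)\cup\{0\}$, and
$$Bv+v'=B\,[v+(c_{j+1}-c_0)]+[v'-B(c_{j+1}-c_0)].$$
Thus $Z(m,2)$ simulates $Z(2,2^{2^{m-2}})$.

2. A member of $Z(m,2)$ is a sum of $2m$ differences of columns of kind 1, zero differences being allowed. With a new column $c$, split one difference as $c'-c''=(c'-c)+(c-c'')$. This shows that sums of $j$ differences simulate sums of $2j-1$ differences. Since $2^m+1\ge2m$, sums of two differences suffice after $m$ new columns. There are now $2m+1$ columns of kind 1.

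3. Add columns $b'$ and then $b$ of kind 2. A sum of two differences is the difference of two moves of the form $c-c'+b-b'$, with $c,c'$ of kind 1.

4. Add a column $b_3$ of kind 3 and then a column $b_4$ of kind 4. The move $c-c'+b-b'$ is the difference of $c+b+b_3+b_4$ and $c'+b'+b_3+b_4$.

5. Add the hub. Each move of stage 4 is a sum of one column of each kind. By Lemma 3 with $l=4$, the elementary moves of the star simulate these moves.

This proves (a). For (b), suppose that two neighbours of the hub have the same kind $i$. Detach them and attach both to a new column $c^*$ of kind $i$, linked to the hub. Lemma 3 applies, because

$$c+o_{i+1}-o_i=(c-c^*)+(c^*+o_{i+1}-o_i).$$

After $2m+1$ such operations the hub has degree 4, and there are $4m+6$ links. □

### 4.3 Elementary moves are edge removals

**Theorem 2** *For all sufficiently large $m$ there are series on binary variables with*

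$$\|p_0-p_k\|>\tfrac14\qquad\text{and}\qquad I<2^{-2^{m-3}}$$

*of each of the following two types:*

*(a) there are $2\lceil\log_2(2m+5)\rceil+2$ variables;*

*(b) there are $4m+8$ variables, every clique has at most 8 of them, and $d\le2^8(4m+6)$.*

*In both cases each $\mathcal G_{i+1}$ contains $\mathcal G_i-e_i$, and $p_0$ may be taken strictly positive.*

**Proof:** Take $B=2^{2^{m-2}}$ in Lemma 2, apply Lemma 4, and normalize. On either tree we obtain a probability vector and a finite sequence of elementary moves with displacement above $1/4$ and total decrease of $f$ below $B^{-1/2}=2^{-2^{m-3}}$. It remains to carry out each elementary move by edge removals.

Encode rows 1, 2, 3, 4 by the values $00,10,11,01$ of two variables $\alpha,\beta$. The two rows of an elementary move differ in one of these variables, which we call $\gamma$. They share the value of the other, which we call $\gamma'$. The columns are encoded below, and configurations that encode no cell of the table get probability zero.

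*Type (a).* Let $r=\lceil\log_2(2m+5)\rceil$. Give the leaves distinct binary strings of length $r$, and write each digit as $01$ or $10$. Encode the hub by $2r$ zeros.

To perform the move of the leaf $c$, let $W$ be the set of the $r$ variables that equal 1 in its code. Start from the complete graph and remove the edges between $\gamma$ and $W$ one at a time. Each is removable, since $\gamma$ lies in only one clique throughout. The result is

$$q=p_{V\setminus W}\;p(W\mid S),\tag{7}$$

where $S=V\setminus(W\cup\{\gamma\})$.

The code variables outside $W$ indicate which digits differ from those of $c$. They therefore determine the column, except that they do not distinguish $c$ from the hub. So just one configuration of $S$ of positive probability leaves $W$ undetermined: these variables are zero, and $\gamma'$ has its value in the rows of $c$. This configuration covers exactly the four cells of the move. Formula (7) performs the move on these cells and changes nothing else.

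*Type (b).* Introduce a variable $X_\ell$ for each link $\ell$. It equals 1 if $\ell$ separates the column from the hub, and 0 otherwise. For each column $c$ put

$$C_c=\{\alpha,\beta\}\cup\{X_\ell:\ell\text{ is incident to }c\}.$$

Arranged along the tree, these sets have the junction property and define a triangulated graph $\mathcal G$. Given $X_\ell$, the link variables on one side of $\ell$ are constant. The two sides are thus independent given the separator $\{\alpha,\beta,X_\ell\}$. Hence every distribution on the table factorizes according to $\mathcal G$.

To perform the move of the link $\ell$ between $c$ and $c'$, make $C=C_c\cup C_{c'}$ complete. This contracts a link of the junction tree, so the graph remains triangulated, and $|C|\le2+(4+3-1)=8$. The variable $X_\ell$ now lies in the clique $C$ only. Removing the edge $\{\gamma,X_\ell\}$ gives (7) with $W=\{X_\ell\}$ and $S=C\setminus\{\gamma,X_\ell\}$.

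The link variables in $S$ reveal whether the column is one of $c,c'$. If it is not, they determine $X_\ell$. If it is, and $\gamma'$ does not have the value of the move, the column can only be the hub. So again (7) performs exactly the required move.

Now insert $\{\gamma,X_\ell\}$ again and return to $\mathcal G$ by removing the added edges. This is possible because two nested triangulated graphs are joined by a chain of triangulated graphs differing by one edge at a time (Lauritzen 1996, Lemma 2.21). These removals change nothing, since the distribution factorizes according to $\mathcal G$. Every clique used lies in one of the $4m+6$ sets $C$, which gives the bound on $d$.

In both constructions, edges are only inserted between removals. The same graphs and edges therefore define a series for every $p_0$ that factorizes according to $\mathcal G_1$. By continuity, the strict inequalities persist for some strictly positive $p_0$. □

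Let $K(d)$ be the least constant such that $\|p_0-p_k\|\le K(d)\sqrt I$ for all series of dimension at most $d$. Define $K_n$ in the same way for series on $n$ binary variables, and $K_{n,w}$ for those among them whose cliques have at most $w$ variables.

**Corollary 1** *As $d$ and $n$ tend to infinity, with $w\ge8$ fixed,*

$$\log_2\log_2K(d)=\Theta(d),$$

$$n/4-O(1)\le\log_2\log_2K_{n,w}\le O(n^w),$$

$$n/2-O(1)\le\log_2\log_2\log_2K_n\le n+O(1).$$

**Proof:** The upper bounds follow from Theorem 1, using $d\le\sum_{j\le w}\binom nj$ and $d\le2^n$ in the last two cases. For the lower bounds, the series of Theorem 2 have $\|p_0-p_k\|/\sqrt I>\frac14\,2^{2^{m-4}}$. Take $m$ as large as $d$ or $n$ permits, adding isolated variables if necessary. □

## 5 Concluding remarks

The sum of the local losses controls the error of any series of edge removals, however long the series and however the triangulations are chosen. But the constant $1/\sqrt2$, valid for nested graphs, becomes doubly exponential in the dimension. A system that re-triangulates should therefore not report $\sqrt{I/2}$ as an error bound. It can safely divide the series into nested stretches, with losses $I_1,I_2,\dots$, and report $\sum_j\sqrt{I_j/2}$.

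Our examples use very many removals and very small probabilities, and they say nothing about typical networks. They also use triangulations that need not be minimal, whereas Kjærulff (1993) works with minimal ones. Theorem 1 covers that case, but we do not know the best constant for it. The lower bound for cliques of fewer than eight variables is also open, as is the correct power of $n$ in $\log_2\log_2K_{n,w}$.
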